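# Storage Sharing without Alignment: Exact Equilibria from Idiosyncratic Demand Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that trade stored electricity in a spot market play a nonconvex investment game. Kalathil, Wu, Poolla and Varaiya proved that this game has a unique pure Nash equilibrium, which is socially optimal, when the demands are *aligned*. Alignment requires the conditional mean of every firm's demand to rise with total demand. A single countercyclical firm violates it.

Can the conclusion survive without alignment? Suppose the demands are independent given an arbitrary common state, and that $m$ of the $n$ firms have conditional densities of total variation at most $V$. For demands in $[0,D]$, we prove that the socially optimal profile is an exact Nash equilibrium, and the only one even among mixed strategies, outside a small set of tariffs. For fixed $V,D$ and $m\ge n-1$, this set has measure at most $\exp(-nI(4/(VD))+O(\sqrt n))$, where $I(x)=x\coth x-1-\log(\sinh x/x)$. The exponent is exact when $VD\ge4$ and $m=n-1$. For independent demands with uniformly bounded seventh moments and densities of uniformly bounded variation, the conclusion holds at every fixed tariff with profitable arbitrage once $n$ is large. Under alignment itself, and under a weaker integrated condition, we extend uniqueness to correlated equilibria.

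## I. Alignment in Storage Sharing

A heat wave arrives. Offices turn up their cooling. The school next door has closed for the summer. Should these neighbors share batteries? They have every reason to, since one has spare energy just when the others need it. Yet the existing equilibrium theory of shared storage does not cover them.

### A. What Alignment Excludes

In the model of Kalathil *et al.* [1], firms buy storage to arbitrage a two-period tariff, and then trade stored energy each day. Let $X_k$ be the peak demand of firm $k$, and let $X_c$ be the total. The main theorem of [1] gives a unique pure equilibrium that minimizes social cost, provided
$$\frac{d}{ds}\,\mathbb E[X_k\mid X_c=s]\ge0\quad\text{for all } k \text{ and } s. \tag{1}$$
This forces every firm to be nonnegatively correlated with the total. It therefore rules out countercyclical firms, which are natural trading partners.

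### B. Challenges to Removing Alignment

Some hypothesis is necessary, as a two-firm example in [1] shows. Market size alone is no cure. For every $n\ge3$ there are demands for which no tariff admits a pure equilibrium (Example 1).

We use instead the part of each firm's demand that is its own. These private fluctuations add up, and they blur the effect of any one investment on the price. A normal approximation cannot exploit this fully. An exact equilibrium must withstand arbitrarily small deviations, and a common shock can place the optimal capacity far in the tail of every conditional distribution.

### C. Our Research Contributions

- *Equilibrium without Alignment:* For conditionally independent demands, $m$ of which have conditional densities of bounded variation, a lower bound on the density of total demand at a single point guarantees an efficient pure equilibrium. It also excludes every other Nash equilibrium, pure or mixed (Theorem 3).
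- *Large Markets:* For uniformly bounded demands of this kind with $m\ge n-1$, the exceptional tariffs have exponentially small measure. For independent demands with uniformly bounded density variation and seventh moments, each fixed tariff is eventually covered (Corollary 4).
- *Exact Exponent:* The exponential rate is optimal for $m=n-1$ and $VD\ge4$ (Theorem 5).
- *A Stronger Theorem under Alignment:* Under mild regularity we give an exact test for the existence of a pure equilibrium. A condition weaker than (1) makes this the only correlated equilibrium, and makes every coarse correlated equilibrium efficient (Theorem 2).

### D. Related Work

The model, the equilibrium formula, and uniqueness among pure strategies are due to [1]. Wang *et al.* extend them to single-peaked multi-tier tariffs, again under alignment conditions [2]. Khazaei and Zhao obtain an efficient equilibrium for a game of the same form among renewable producers [3]. Chakraborty *et al.* treat storage sharing cooperatively, and show that the cost allocation of [1] lies in the core [4]. Anupindi *et al.* [5] and Huang and Sošić [6] study the parallel problem of retailers who trade inventory at dual prices.

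Efron's theorem yields alignment for independent log-concave demands [7]. Denuit and Robert prove an asymptotic form of this monotonicity for large sums of independent variables [8], which is the closest precedent for our independent case. Liu *et al.* construct approximate equilibria in large nonconvex aggregative games [9]. Feldman *et al.* use noise to obtain approximate efficiency in large markets [10]. We borrow the idea that noise dilutes price impact. We know of no earlier result that turns it into exact existence and uniqueness in this game under arbitrary common shocks.

## II. Problem Formulation

We write $x^+=\max\{x,0\}$. The total variation of a density is taken over all of $\mathbb R$. Thus a unimodal density of height $B$ has total variation $2B$.

There are $n\ge2$ firms. Firm $k$ has random peak demand $X_k$ and buys storage capacity $C_k\ge0$. Put $X_c=\sum_kX_k$ and $C_c=\sum_kC_k$, and let $F_c$ be the distribution function of $X_c$. The peak price is $\pi_h$, the off-peak price is $\pi_\ell$, and storage costs $\pi_s$ per unit per day. The tariff matters only through
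$$\gamma=1-\pi_s/\pi_\delta,\qquad\text{where }\pi_\delta=\pi_h-\pi_\ell .$$

As shown in [1], the spot price $\pi_{eq}$ is $\pi_h$ if $X_c>C_c$, and $\pi_\ell$ otherwise. The expected daily cost of firm $k$ is
$$J_k(C)=\pi_\ell\,\mathbb EX_k+\pi_sC_k+\pi_\delta\,\mathbb E\big[(X_k-C_k)\mathbf 1\{X_c>C_c\}\big]. \tag{2}$$
These costs sum to $\pi_\ell\mathbb EX_c+\pi_sC_c+\pi_\delta\mathbb E(X_c-C_c)^+$. For continuous $F_c$, this social cost is least exactly when $F_c(C_c)=\gamma$. Let $Q$ be the smallest solution, and define
$$\mu_k(s)=\mathbb E[X_k\mid X_c=s],\qquad C_k^*=\mu_k(Q).$$

We use four assumptions. The first two hold throughout.

- **A.1** Arbitrage is profitable: $0<\gamma<1$.
- **A.2** The demands are nonnegative with finite means, and $F_c$ is continuous.
- **A.3** Regularity: $Q$ is the only solution of $F_c=\gamma$, and each $\mu_k$ is continuous at $Q$.
- **A.4** Idiosyncratic noise: the demands are independent given some random state $\Theta$. For a fixed set of $m\ge4$ firms and almost every state, the conditional law of $X_k$ has a density of total variation at most $V$.

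Under A.3 we have $\sum_kC_k^*=Q$, so $C^*$ is socially optimal.

**Remark 1.** The state may record weather, season, or anything else, and firms may respond to it in opposite directions. The other $n-m$ firms may depend on each other arbitrarily, since their demands can be included in $\Theta$. □

Investments may be randomized, independently of the demands and the state. In a *Nash equilibrium* the $C_k$ are independent, and each almost surely minimizes $c\mapsto\mathbb EJ_k(c,C_{-k})$ over $c\ge0$. A joint law of $C$ with finite means is a *correlated equilibrium* if no firm gains by replacing $C_k$ with a function of $C_k$. It is a *coarse correlated equilibrium* if no firm gains by replacing $C_k$ with a constant.

We call the game **well posed** if A.3 holds and $C^*$ is its one and only Nash equilibrium, pure or mixed.

## III. Main Results: General Demands

**Theorem 1.** *A Nash equilibrium exists, possibly in mixed strategies. Every Nash equilibrium satisfies $\mathbb EF_c(C_c)=\gamma$, that is, $\mathbb E\pi_{eq}=\pi_\ell+\pi_s$.*

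To decide when the equilibrium can be pure, define the oriented integral
$$\Psi_k(t)=\int_Q^t\big(\mu_k(s)-\mu_k(Q)\big)\,dF_c(s).$$

**Theorem 2.** *Assume A.3.*

*(a) The only possible pure equilibrium is $C^*$. It is an equilibrium if and only if*
$$\Psi_k(t)\le(t-Q)\big(F_c(t)-\gamma\big)\quad\text{for all }k\text{ and all }t\ge Q-C_k^*. \tag{3}$$

*(b) Suppose $\Psi_k(t)\ge0$ for all $k$ and $t$. Then the game is well posed, $C^*$ is its only correlated equilibrium, and every coarse correlated equilibrium has $C_c=Q$ almost surely.*

**Remark 2.** Alignment implies $\Psi_k\ge0$. So part (b) weakens the hypothesis of [1] and strengthens its conclusion. Its treatment of coarse correlated equilibria follows the pattern of Roughgarden's smoothness arguments [11]. The first sentence of part (a) is the uniqueness theorem of [1]. □

Suppose $X_c$ has a density that is continuous and positive at $Q$, and $\mu_k$ is differentiable there. Expanding (3) to second order as $t\downarrow Q$ shows that a pure equilibrium requires
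$$\mu_k'(Q)\le2. \tag{4}$$

**Example 1.** Let $n\ge3$, and let $W$ be uniform on $[1/4,3/4]$. Set
$$X_k=W+\tfrac14\sin(16nW+2\pi k/3)\ \ (k\le3),\qquad X_k=W\ \ (k>3).$$
All demands lie in $[0,1]$, and $X_c=nW$. For $k\le3$ we have $\mu_k'(s)=1/n+4\cos(16s+2\pi k/3)$. One of these three cosines is always at least $1/2$. Hence (4) fails, and there is no pure equilibrium for any $\gamma$. □

## IV. Main Results: With Idiosyncratic Noise

### A. Existence and Uniqueness

For $x>0$ define
$$I(x)=x\coth x-1-\log\frac{\sinh x}{x}.$$
This function is increasing, and $I(x)\sim x^2/6$ as $x\to0$.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Assume A.4, choose any $D\ge2/V$, and put*
$$\kappa=m\,I\!\Big(\frac4{VD}\Big),\qquad \tau=\max_k\mathbb E\Big(\frac{X_k}{D}-1\Big)^+,\qquad \beta=Kn(VD)^2e^{K\sqrt\kappa}\big(e^{-\kappa}+\tau\big).$$
*Then $X_c$ has a Lipschitz density $f_c$, and the following hold.*

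*(a) The game is well posed whenever $Df_c(Q)\ge\beta$.*

*(b) It is well posed for all $\gamma\in(0,1)$ outside a set of Lebesgue measure at most $3n\beta$.*

*(c) If the demands are independent, it is well posed whenever $\gamma(1-\gamma)\ge Kn\beta$.*

**Remark 3.** Two facts explain the formula for $\kappa$. First, a firm with demand in $[0,D]$ cannot profit from moving the price if the logarithmic slope of the aggregate noise density is below $4/D$. Second, that slope exceeds $4/D$ only in a tail of probability about $e^{-\kappa}$, and uniform noise is the worst case. □

**Remark 4.** Coalitional stability also survives. For any set $A$ of firms with total demand $X_A$, and any capacity $z$,
$$\sum_{k\in A}J_k(C^*)=\pi_\ell\mathbb EX_A+\pi_sz+\pi_\delta\mathbb E\big[(X_A-z)\mathbf 1\{X_c>Q\}\big].$$
This is at most the cost of $A$ operating alone with capacity $z$. It is the core property established in [4]. □

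### B. Large Markets

**Corollary 4.**

*(a) Fix $V$ and $D$. Suppose A.4 holds with $m\ge n-1$, and all demands lie in $[0,D]$. Then the game is well posed for all $\gamma$ outside a set of measure at most*
$$\exp\big(-nI(4/(VD))+O(\sqrt n)\big).$$

*(b) Fix $\gamma$, $V$ and $M$. There is $n_0$ such that the game is well posed for any $n\ge n_0$ independent demands that have densities of total variation at most $V$ and satisfy $\mathbb EX_k^7\le M$.*

**Example 2.** Hot and cool days are equally likely. On hot days $X_1$ is uniform on $[0,1/2]$ and all other demands are uniform on $[1/2,1]$. On cool days the intervals are exchanged. The demands are independent given the weather.

For $n\ge3$ we have $\operatorname{Cov}(X_1,X_c)=1/12-(n-1)/16<0$, so alignment fails. Corollary 4(a) applies with $V=4$ and $D=1$. Since $I(1)>0.15$, the exceptional set of $\gamma$ has measure below $e^{-0.15n}$ for large $n$. □

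## V. The Exponent Is Exact

**Theorem 5.** *There is an absolute constant $K$ such that the following holds in each of two cases:*

*(a) $n>m$, $VD\ge4$, and $\kappa=mI(4/(VD))$;*

*(b) $n=m$, $VD\ge8$, and $\kappa=mI(4/(VD-4))$.*

*If $\kappa\ge K$, there are demands in $[0,D]$ satisfying A.4 for which no pure equilibrium exists, for every $\gamma$ in an interval of length at least $e^{-\kappa-K\sqrt\kappa}$.*

**Remark 5.** Fix $VD\ge4$ and take $m=n-1$. By Corollary 4(a) and Theorem 5(a), the worst-case measure of the tariffs without a pure equilibrium is
$$\exp\big(-nI(4/(VD))+O(\sqrt n)\big).$$
The same formula holds for the tariffs at which the game is not well posed. For $m=n$ and $VD\ge8$, we only place the exponent between $I(4/(VD))$ and $I(4/(VD-4))$. Both are asymptotic to $\frac83(VD)^{-2}$ as $VD\to\infty$. □

## VI. Implications for the Aggregator

To verify alignment, an aggregator must estimate $n$ regression curves over the whole range of demand. Under A.4, Theorem 3(a) asks only for bounds on the size and roughness of individual demands, and for the density of total demand at the planned capacity. When that test is passed, countercyclical firms pose no threat to the equilibrium.

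Our constants are not optimized, and Theorem 3 is intended for large collectives. It does not address correlated equilibria. We also leave open its extension to the multi-tier tariffs of [2].

## Appendix: Proofs

We drop the constant $\pi_\ell\mathbb EX_k$ from (2) and divide by $\pi_\delta$. Write $S=X_c$, $T=C_c$, $F=F_c$ and $f=f_c$. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, except in the proof of Corollary 4.

Formula (2) makes sense for all real capacities, and gives
$$J_k(C_k+d,C_{-k})-J_k(C)=d\big(F(T+d)-\gamma\big)-\int_T^{T+d}\big(\mu_k(s)-C_k\big)\,dF(s). \tag{5}$$

For independent random investments, let $R_k=S-\sum_{j\ne k}C_j$, and let $G_k$ be its distribution function. Then $G_k$ is continuous and $\mathbb EG_k(C_k)=\mathbb EF(T)$. The expected cost of choosing $c$ is
$$\bar J_k(c)=(1-\gamma)c+\mathbb E\big[(X_k-c)\mathbf 1\{R_k>c\}\big].$$
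If $G_k(q)=\gamma$, then $\bar J_k(q)=(1-\gamma)c+\mathbb E[(X_k-c)\mathbf 1\{R_k>q\}]$ for every $c$. Therefore
$$\bar J_k(c)-\bar J_k(q)=\mathbb E\big[(c-X_k)\big(\mathbf 1\{R_k\le c\}-\mathbf 1\{R_k\le q\}\big)\big]. \tag{6}$$

### A. Proof of Theorem 1

Markov's inequality gives $J_k(C)\ge(1-\gamma)C_k-\mathbb ES$, while $J_k(0,C_{-k})\le\mathbb ES$. So capacities above $2\mathbb ES/(1-\gamma)$ are strictly dominated by $0$. The costs are continuous by A.2. A game with compact metric strategy sets and continuous costs has a mixed equilibrium [12]. This proves existence.

Fix an equilibrium and put $\theta(h)=\mathbb EF(T+h)-\gamma$, a continuous function. Sum (5) over $k$. We have $\sum_k\mu_k(s)=s$ for $F$-almost every $s$, and $\int_T^{T+h}(s-T)\,dF\ge0$ for either sign of $h$. Hence
$$\sum_k\mathbb E\big[\bar J_k(C_k+h)-\bar J_k(C_k)\big]\le nh\,\theta(h). \tag{7}$$
For $h>0$ the left side is nonnegative. Letting $h\downarrow0$ gives $\theta(0)\ge0$.

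For $c<0$, equation (5) together with $\mu_k\ge0$ and $G_k(c)\le\mathbb EG_k(C_k)$ gives
$$\bar J_k(c)-\bar J_k(0)\ge c\big(G_k(c)-\gamma\big)\ge c\,\theta(0).$$
Thus $\bar J_k(C_k-h)-\bar J_k(C_k)\ge-\theta(0)(h-C_k)^+$ for $h>0$. Insert this in (7) with $-h$ in place of $h$, divide by $-h$, and let $h\downarrow0$. The result is
$$n\,\theta(0)\le\theta(0)\sum_k\mathbb P(C_k=0).$$
If $\theta(0)>0$, then $T=0$ almost surely, so $\theta(0)=F(0)-\gamma=-\gamma$. This is a contradiction, and so $\theta(0)=0$. □

### B. Proof of Theorem 2

Consider a profile with $T=Q$ at which no firm gains from any rational increment $d>0$. Divide (5) by $F(Q+d)-\gamma>0$ and let $d\downarrow0$. This gives $C_k\ge\mu_k(Q)$. Both sides sum to $Q$, so $C=C^*$.

(a) A pure equilibrium has $T=Q$ by Theorem 1, and therefore equals $C^*$. Condition (3) says that (5) is nonnegative at $C^*$ for every feasible $d=t-Q$.

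(b) Whatever the other firms choose,
$$J_k(C_k^*,C_{-k})=J_k(C^*)-\Psi_k\Big(C_k^*+\sum_{j\ne k}C_j\Big)\le J_k(C^*). \tag{8}$$
Suppose firm $k$ alone deviates from $C^*$. By (8), no other firm's cost rises. The social cost cannot fall, so the cost of firm $k$ cannot fall. Thus $C^*$ is an equilibrium.

In a coarse correlated equilibrium, (8) gives $\mathbb EJ_k(C)\le J_k(C^*)$ for all $k$. The expected social cost is then minimal, so $T=Q$ almost surely.

In a correlated equilibrium, the left side of (5) is therefore a function of $C_k$ alone. It must be almost surely nonnegative for each rational $d>0$. The first paragraph gives $C=C^*$ almost surely. Nash equilibria are correlated equilibria, so the game is well posed. □

### C. Three Lemmas on Noise

Differentiation gives
$$xI'(x)=1-\frac{x^2}{\sinh^2x}.$$
The ratio $xI'(x)/I(x)$ is continuous. It tends to $2$ at $0$ and to $0$ at infinity. Hence
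$$xI'(x)\lesssim I(x),\qquad I(tx)\le t^{O(1)}I(x)\quad(x>0,\ t\ge1). \tag{9}$$

The first lemma uses the decomposition behind slice sampling [14].

**Lemma 1.** *A density $h$ of total variation at most $V$ is a mixture of uniform laws on intervals whose random half-length $w$ satisfies $\mathbb E[1/w]\le V$. For every $\Lambda>0$,*
$$\mathbb Ee^{-I(\Lambda w)}\le e^{-I(\Lambda/V)}.$$

*Proof.* We use the coarea formula [15, §5.5]. For almost every $t>0$, the set $\{h>t\}$ is, up to a null set, a union of $N(t)$ disjoint intervals, and $2\int_0^\infty N(t)\,dt\le V$.

Choose $(X,t)$ uniformly under the graph of $h$, and take the interval at level $t$ that contains $X$. Given the level and the interval, $X$ is uniform on that interval. An interval of half-length $w$ carries weight $2w\,dt$. Thus $\mathbb E[1/w]=2\int N(t)\,dt\le V$.

Let $\phi(y)=e^{-I(1/y)}$. With $x=1/y$,
$$\phi'(y)=\Big(1-\frac{x^2}{\sinh^2x}\Big)\cdot xe^{-I(x)}.$$
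Both factors are positive and increase with $x$. For the second, note that $(\log x-I(x))'=x/\sinh^2x$. So $\phi$ is increasing and concave. Jensen's inequality gives $\mathbb E\phi(1/(\Lambda w))\le\phi(V/\Lambda)$. □

The second lemma is an application of Cramér's exponential tilting.

**Lemma 2.** *Let $p$ be the density of a sum of at least two independent variables, uniform on $[-w_j,w_j]$. For $\Lambda>0$, let $p_\Lambda$ be the density proportional to $p(s)e^{\Lambda s}$. Let $s_0$ be a mode of $p_\Lambda$, and put $H=\sum_jI(\Lambda w_j)$. Then*
$$p(s_0)=\|p_\Lambda\|_\infty\,e^{-H+O(\sqrt H)},\qquad \|p_\Lambda\|_\infty\le\Lambda+\frac1{2w_1}. \tag{10}$$
*Moreover $|p'|\le\Lambda p+\rho$ almost everywhere, for some $\rho\ge0$ with $\int\rho=2p(s_0)$.*

*Proof.* The density $p$ is even, Lipschitz and log-concave. The density $p_\Lambda$ is log-concave, and is the convolution of the tilted uniform densities. Put $x_j=\Lambda w_j$. The normalizing constant of $p_\Lambda$ is $\prod_j(\sinh x_j)/x_j$. Its mean $\nu$ and variance $\sigma^2$ satisfy
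$$\Lambda\nu=\sum_j(x_j\coth x_j-1),\qquad \Lambda^2\sigma^2=\sum_jx_jI'(x_j)\lesssim H. \tag{11}$$
Hence $p(s_0)=\|p_\Lambda\|_\infty e^{-H+\Lambda(\nu-s_0)}$. The mean of a unimodal law lies within $\sqrt3$ standard deviations of any mode [13]. This gives the first part of (10).

The first tilted uniform density has height $\Lambda/(1-e^{-2\Lambda w_1})\le\Lambda+1/(2w_1)$. This gives the second part.

Finally, $s_0\ge0$ because $p$ is even. On $[0,s_0]$ the function $p$ is nonincreasing and $p(s)e^{\Lambda s}$ is nondecreasing. So $|p'|\le\Lambda p$ on $[-s_0,s_0]$. Take $\rho=|p'|\mathbf 1\{|s|>s_0\}$. □

For the next lemma and the proof of Theorem 3, assume A.4 and rescale so that $D=1$ and $V\ge2$. Set
$$\varepsilon=\frac1{10+\sqrt\kappa},\qquad\Lambda=4-12\varepsilon .$$

**Lemma 3.** *There is a positive $\eta_0\lesssim V^2e^{-\kappa+O(\sqrt\kappa)}$ with the following property. Fix a firm $k$, a variable $Y$ independent of the demands and the state, and a function $\varphi\ge0$ with $\mathbb E\varphi(X_k)<\infty$. The measure $B\mapsto\mathbb E[\varphi(X_k)\mathbf 1\{S-Y\in B\}]$ has a Lipschitz density $g_\varphi$, and almost everywhere*
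$$g_\varphi\le V\,\mathbb E\varphi(X_k),\qquad|g_\varphi'|\le V^2\,\mathbb E\varphi(X_k),\qquad|g_\varphi'|\le\Lambda g_\varphi+\eta_0\sup\varphi .$$

*Proof.* Choose $m-1$ of the firms named in A.4, none equal to $k$. Given $\Theta$, let $h_0,\dots,h_{m-2}$ be their densities, and let $h$ be the convolution of these. Let $Z$ be the total demand of the remaining firms, minus $Y$. Conditional independence gives
$$g_\varphi(s)=\mathbb E\big[\varphi(X_k)\,h(s-Z)\big].$$
It therefore suffices to prove, for almost every state, that $h\le V$, $|h'|\le V^2$, and $|h'|\le\Lambda h+\eta_0$.

The first two bounds hold because $h_0\le V/2$ and $h_1$ has total variation at most $V$.

For the third, decompose $h_1,\dots,h_{m-2}$ independently by Lemma 1. Then $h$ is the convolution of $h_0$ with a mixture of translates of densities $p$ as in Lemma 2. Consequently
$$|h'|\le\Lambda h+V\,\mathbb Ep(s_0),$$
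where the expectation is over the half-lengths.

Now use (10) and $O(\sqrt H)\le\varepsilon H+O(1/\varepsilon)$. Discard the term $I(\Lambda w_1)$ from $H$. Independence, Jensen's inequality and Lemma 1 give
$$\mathbb Ep(s_0)\le\Big(4+\frac V2\Big)\exp\Big(O(1/\varepsilon)-(1-\varepsilon)(m-3)I(\Lambda/V)\Big).$$
By (9) and $V\ge2$,
$$(1-\varepsilon)(m-3)I(\Lambda/V)\ge\kappa-O(\varepsilon\kappa)-3I(2).$$
Since $\varepsilon\kappa\le\sqrt\kappa$, the claim follows. □

### D. Proof of Theorem 3

Lemma 3 with $Y=0$ shows that $f$ and $\mu_kf$ have Lipschitz versions. So A.3 holds whenever $f(Q)>0$. Put
$$\eta=2\eta_0+3V^2\tau,\qquad\eta_1=3e^8\eta/\varepsilon^2 .$$
Then $\tau\le\eta\le\eta_1$, and $\eta_1\lesssim V^2e^{O(\sqrt\kappa)}(e^{-\kappa}+\tau)$.

Fix any Nash equilibrium. We will show that it is pure when $f(Q)\ge\beta$. By Theorem 1, $G_k(0)\le\mathbb EG_k(C_k)=\gamma$. So we can choose $q_k\ge0$ with $G_k(q_k)=\gamma$. Let $g_k$ be the continuous density of $R_k$.

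**Step 1: Density estimates.** Fix $k$ and drop it from $g_k$, $G_k$, $q_k$ and $R_k$. Lemma 3 gives $|g'|\le4(g+\eta)$, so
$$g(s)+\eta\le e^{4|s-t|}\big(g(t)+\eta\big)\quad\text{for all }s,t. \tag{12}$$
The same inequality holds for $f$.

Let $g_+$ and $g_-$ be the densities of $R$ weighted by $X_k+\varepsilon$ and by $1+\varepsilon-X_k$. Write $X_k=\min\{X_k,1\}+(X_k-1)^+$. Each weight is then a function with values in $[\varepsilon,2]$, plus or minus $(X_k-1)^+$. Apply the third bound of Lemma 3 to the former part, and the first two bounds to the latter. This yields
$$g_\pm\ge\varepsilon g-\eta,\qquad|g_\pm'|\le\Lambda g_\pm+\eta. \tag{13}$$

For $c>q+2$ we have $c-X_k\ge1-(X_k-1)^+$. So (6) gives
$$\bar J_k(c)-\bar J_k(q)\ge G(c)-\gamma-\tau\qquad(c>q+2). \tag{14}$$

**Step 2: A firm with $g(q)\ge\eta_1$ does not randomize.** On $[q-2,q+2]$, inequality (12) gives $g\ge2\eta/\varepsilon^2$. By (13), on this interval
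$$g_\pm\ge\eta/\varepsilon,\qquad|g_\pm'|\le\Lambda'g_\pm,\qquad\text{where }\Lambda'=\Lambda+\varepsilon<\frac4{1+2\varepsilon}.$$

Let $u=g_+(q)/g(q)-\varepsilon$, which is the mean of $X_k$ given $R=q$. For $0<|c-q|\le2$, let $u_c$ be the mean of $X_k$ given that $R$ lies between $q$ and $c$. Define
$$L(v)=\log\frac{v+\varepsilon}{1+\varepsilon-v},\qquad -\varepsilon<v<1+\varepsilon .$$
Then $L(u)=\log(g_+(q)/g_-(q))$ and $L(u_c)=\log(\int_q^cg_+/\int_q^cg_-)$. With $d=|c-q|$,
$$|L(u_c)-L(u)|\le\log\frac{\int_0^de^{\Lambda's}\,ds}{\int_0^de^{-\Lambda's}\,ds}=\Lambda'd .$$
Since $L'\ge4/(1+2\varepsilon)>\Lambda'$, we obtain $|u_c-u|<|c-q|$. Also, by (6),
$$\bar J_k(c)-\bar J_k(q)=(c-u_c)\big(G(c)-\gamma\big).$$

Suppose $u\le q$. Then this difference is positive for $q<c\le q+2$. It is also positive for $c>q+2$ by (14), since $G(q+2)-\gamma\ge4\eta/\varepsilon^2>\tau$. Hence $C_k\le q$ almost surely.

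Suppose instead $u\ge q$. Then $q<1+\varepsilon<2$, and the difference is positive for all $0\le c<q$. Hence $C_k\ge q$ almost surely.

In both cases $\mathbb EG(C_k)=\gamma=G(q)$, and $G$ is strictly increasing near $q$. It follows that $C_k=q$ almost surely.

**Step 3: A firm with $g(q)<\eta_1$ barely affects the price.** By (12), $g\lesssim\eta_1$ on $[q-2,q+2]$. So $G(c)-\gamma\lesssim\eta_1$ for all $c\le q+2$. By (14), any best response $c>q+2$ has $G(c)-\gamma\le\tau$. Since $G(C_k)-\gamma$ has mean zero,
$$\mathbb E|G_k(C_k)-\gamma|\lesssim\eta_1. \tag{15}$$

Moreover $g(c)\lesssim|G(c)-\gamma|+\eta_1$ for every $c$. For $|c-q|\le1$ this follows from (12). Otherwise, integrate (12) over the unit interval adjacent to $c$ on the side of $q$. Taking expectations,
$$\mathbb Ef(T)=\mathbb Eg_k(C_k)\lesssim\eta_1. \tag{16}$$

**Step 4: Proof of (a).** Suppose some firm falls under Step 3, so that (16) holds. Inequality (15) holds for every firm, because its left side vanishes for the firms of Step 2.

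Let $C'$ be an independent copy of $C$, with total $T'$. Replace the $C_k$ by the $C_k'$ one at a time. Since $F$ is monotone, the $k$th replacement changes $F(T)$ by $\mathbb E|G_k(C_k)-G_k(C_k')|$ in mean absolute value. Therefore
$$\mathbb E|F(T)-\gamma|\le\mathbb E|F(T)-F(T')|\le2\sum_k\mathbb E|G_k(C_k)-\gamma|\lesssim n\eta_1 .$$

Next, (12) for $f$ gives $f(Q)\lesssim f(t)+|F(t)-\gamma|+\eta$ for every $t$. Apply it directly if $|t-Q|\le1$. Otherwise, integrate it over the unit interval adjacent to $Q$ on the side of $t$. Setting $t=T$ and taking expectations gives
$$f(Q)\lesssim n\eta_1 .$$

For $K$ large enough, this contradicts $f(Q)\ge\beta$. So every firm falls under Step 2, and the equilibrium is pure. By Theorem 2(a) it equals $C^*$. An equilibrium exists by Theorem 1, so (a) is proved. We take $K$ large enough that also $\eta\le\beta$ and $K\ge5e^8$.

**Step 5: Proof of (b).** If $\gamma$ is uniform on $(0,1)$, then $Q$ has the law of $S$. Since $S-n\le\sum_k(X_k-1)^+$, Markov's inequality gives $\mathbb P(S>2n)\le\tau$. The set of $\gamma$ not covered by (a) therefore has measure
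$$\mathbb P\big(f(S)<\beta\big)\le2n\beta+\mathbb P(S>2n)\le3n\beta .$$

**Step 6: Proof of (c).** Replace the demands one at a time by independent copies $X_k'$. With probability $\gamma(1-\gamma)$, the total starts at or below $Q$ and ends above $Q$.

If it crosses upward at step $k$, then either $X_k'>2$, or the total just before that step lies in $(Q-2,Q]$. Every intermediate total has the law of $S$. By (12),
$$\gamma(1-\gamma)\le n\big(\tau+2e^8(f(Q)+\eta)\big).$$
If $f(Q)<\beta$, the right side is less than $5e^8n\beta\le Kn\beta$. So the hypothesis of (c) implies that of (a). □

### E. Proof of Corollary 4

(a) A density on $[0,D]$ has total variation at least $2/D$, so Theorem 3 applies with $\tau=0$. Use part (b) of that theorem.

(b) Take $\Theta$ constant and $m=n$. Choose $D$ so that $\kappa=4\log n$. Then $D=n^{1/2+o(1)}$ and $\tau\le MD^{-7}$. Hence
$$n\beta\le n^{3+o(1)}\big(n^{-4}+n^{-7/2}\big)\to0,$$
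and Theorem 3(c) applies for large $n$. □

### F. Proof of Theorem 5

Rescale so that $D=1$, and put $w=1/V\le1/4$. Let $b=1$ in case (a), and $b=1-4w$ in case (b). In both cases
$$\tfrac12\le b\le1,\qquad 4w/b\le1,\qquad\kappa=mI(4w/b)\asymp mw^2 .$$
Throughout, $\kappa$ is large. In this proof we set $\varepsilon=1/\kappa$ and $\Lambda=4(1+\varepsilon)/b\le16$.

**The noise.** Let $U$ be the sum of $m$ independent variables $U_j$, each uniform on $[-w,w]$. Let $p$ be its density. The function $\lambda=-p'/p$ is continuous and nondecreasing on $(-mw,mw)$. Let $s_0$ and $s_1$ be modes of $p_\Lambda$ and $p_{2\Lambda}$, so that $\lambda(s_0)=\Lambda$ and $\lambda(s_1)=2\Lambda$.

By (11), $p_t$ has variance $\asymp\kappa$ for $t\in[\Lambda,2\Lambda]$. This variance is the derivative in $t$ of the mean of $p_t$. Each mode lies within $O(\sqrt\kappa)$ of the corresponding mean [13]. Hence $s_1-s_0\ge2$ for large $\kappa$. Put $z=s_0+1$. Then $1\le z\le mw-1$, and
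$$\Lambda\le\lambda\le32\quad\text{on }[z-1,z+1]. \tag{17}$$

Chebyshev's inequality gives $\|p_\Lambda\|_\infty\gtrsim\kappa^{-1/2}$. By (9), $mI(\Lambda w)=\kappa+O(1)$. So (10) and (17) give
$$p(z+1)\ge e^{-64}p(s_0)\ge e^{-\kappa-O(\sqrt\kappa)}. \tag{18}$$

**The demands.** Let $\Theta=\pm1$ be a fair sign, independent of the $U_j$.

In case (a), let $X_1=(1+\Theta)/2$. Give $m$ other firms the demands $\frac12+a\Theta+U_j$, where $a=(z-\frac12)/m$. Any remaining firms have zero demand.

In case (b), let $X_1=\frac12+(\frac12-w)\Theta+U_1$. Give the other firms the demands $\frac12+a\Theta+U_j$, where $a=(z-\frac12+w)/(n-1)$.

In both cases $0\le a\le w$, all demands lie in $[0,1]$, and A.4 holds. Moreover $S=\mathbb ES+z\Theta+U$.

**Nonexistence.** Let $P(s)=\mathbb P(\Theta=1\mid S=\mathbb ES+s)$. Its log-odds are
$$\ell(s)=\log p(z-s)-\log p(z+s).$$
We have $\ell(0)=0$, and (17) gives $2\Lambda\le\ell'\le64$ on $[-1,1]$. For $|s|\le r:=\sqrt\varepsilon/64$, it follows that $\ell^2\le\varepsilon$ and
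$$P'(s)=\frac{\ell'(s)}{4\cosh^2(\ell(s)/2)}\ge\frac\Lambda2\Big(1-\frac\varepsilon4\Big)>\frac2b .$$

In case (a), $\mu_1(\mathbb ES+s)=P(s)$. In case (b), symmetry among the $U_j$ gives
$$\mu_1(\mathbb ES+s)=\frac12+\frac sn+\Big(\frac12-w-\frac zn\Big)\big(2P(s)-1\big),$$
and $z/n\le w$. In both cases $\mu_1'(\mathbb ES+s)\ge bP'(s)>2$ for $|s|\le r$.

By (4), no pure equilibrium exists when $|Q-\mathbb ES|\le r$. On this range $f$ is continuous and at least $p(z+1)$. The corresponding values of $\gamma$ therefore fill an interval of length at least $2r\,p(z+1)$. By (18), this is at least $e^{-\kappa-O(\sqrt\kappa)}$. □
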